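# A Sharp Threshold for Graph-Based Starting Points in Global Free Flight Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage methods for free flight planning pass shortest paths of a waypoint graph to Newton's method, which converges in a $W^{1,\infty}$-neighborhood of the optimal route. We determine when these paths reach that neighborhood if the waypoints form a Poisson process of intensity $n$ and are connected up to distance $n^{-\alpha}$, $0<\alpha<1/2$. For every $C^3$ wind that is uniformly slower than the aircraft and has a unique nondegenerate optimal route, the threshold is $\alpha=7/15$. Below it, Newton's method converges from the shortest path with high probability. Above it, with high probability, the first $\exp(n^{15\alpha-7-o(1)})$ paths miss every ball around the optimum on which Newton's method is defined, although their flight times tend to the optimal one.

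## 1 Introduction

In a Free Flight airspace an aircraft may follow any route. At constant airspeed and altitude, finding the fastest one is Zermelo's navigation problem [17]. It can have many local minimizers, so locally convergent methods need good starting points.

Borndörfer, Danecker and Weiser [1, 2] take these from a waypoint graph. Yen's algorithm [16] lists its paths by flight time, and a continuous method refines them. In [3] it is shown that a dense graph contains *some* path that is $W^{1,\infty}$-close to the optimum. In [4] the Newton-KKT method is shown, under suitable hypotheses, to converge from a $W^{1,\infty}$-ball around the optimum if its iterates stay there. The conclusion drawn is that shortest paths supply such a starting point efficiently. Experiments suggest that the true convergence radius is much larger than the proven one [5]. An eikonal alternative to the graph is studied in [6].

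There is a gap between the two stages. Paths are ranked by flight time, which controls the angular error only in $L^2$, while Newton's method needs control in $L^\infty$. We show that neither a better radius nor a denser graph closes this gap in general. Already in still air there are arbitrarily dense graphs for which Newton's method, started at the shortest path, breaks down in its second step (Theorem 3).

Our main result, Theorem 13, locates the gap for random waypoints, as used in probabilistic roadmaps [18]. Let the waypoints form a Poisson process of intensity $n$, connected up to distance $\ell=n^{-\alpha}$. Let the wind be $C^3$ and uniformly slower than the aircraft. Assume that the optimal route, of length $L^{\star\star}$, is unique and satisfies the second order sufficient condition. Then the following holds with high probability.

- For $0<\alpha<7/15$, Newton's method converges quadratically from the shortest path. For $3/8\le\alpha<7/15$, the $W^{1,\infty}$-error of this path is $n^{-1}\ell^{-15/7}$, up to logarithmic factors in both directions.
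- For $7/15<\alpha<1/2$, this error is $\sqrt2L^{\star\star}+o(1)$, whereas no convergence radius can exceed $L^{\star\star}$. Yen's algorithm lists at least $\exp(n^{15\alpha-7-o(1)})$ paths before one enters the ball of any fixed radius below $\sqrt2L^{\star\star}$.
- If all arcs shorter than $\ell/10$ are deleted, Newton's method converges from the shortest path for every $0<\alpha<1/2$.

A heuristic count explains the exponent. Put $\varepsilon=(n\ell^2)^{-1}$. A typical arc of the shortest path has angular error $\varepsilon$ and wastes time $\ell\varepsilon^2$. The same price buys an arc with error $\vartheta\gg\varepsilon$ and length $r\approx\ell(\varepsilon/\vartheta)^2$. Such an arc is available with probability $nr^2\vartheta=(\varepsilon/\vartheta)^3$. It is used only if neither endpoint can be skipped. Both adjacent arcs must then be within $r$ of the maximal length, which costs a factor $(r/\ell)^2$. One therefore expects $\ell^{-1}(\varepsilon/\vartheta)^7$ such kinks. The proof has to show that the shortest path, which depends on all waypoints, neither seeks nor avoids them.

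The closest earlier results on paths in neighborhood graphs concern length and position. Davis and Sethuraman [7] prove convergence of Finsler costs and, under further assumptions, uniform convergence of the paths. Arias-Castro and Le Gouic [8] treat unconstrained and curvature-constrained distances. We know of no earlier threshold for uniform convergence of the tangents. Several of our tools are borrowed. Paths through thin rectangles appear in [9]. Local modification of the environment along a geodesic goes back to van den Berg and Kesten [10], and is used in [11, 12] to study large edge weights on lattice geodesics. We also use a Campanato-type iteration over scales and a Peierls count.

Section 2 states the problem. Section 3 describes the two stages and gives the example in still air. Section 4 builds up to the threshold theorem, and the appendix proves four auxiliary lemmas.

## 2 The Free Flight Trajectory Optimization Problem

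### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_1=(1,0)$, and $v^\perp$ for $v$ rotated by $\pi/2$. A path $\pi$ has length $|\pi|$ and unit tangent $\dot\pi$, and $\int_\pi$ refers to arc length. Its parts between, before and after given points are $\pi_{ab}$, $\pi_{\le a}$ and $\pi_{\ge b}$. Segments are denoted by $[a,b]$ and concatenation by $+$.

The *detour* of a path from $a$ to $b\ne a$ is
$$D(\pi):=|\pi|-|b-a|=\min_{|u|=1}\frac12\int_\pi|\dot\pi-u|^2, \tag{1}$$
with the minimum attained at the direction of $b-a$. The path lies in the ellipse with foci $a,b$ and major axis $|\pi|$. Hence
$$\operatorname{dist}(x,[a,b])^2\le\tfrac12|\pi|\,D(\pi)\qquad\text{for all }x\in\pi. \tag{2}$$

Positive constants $c,C$ depend only on the fixed problem data and may change from line to line.

### 2.2 Problem Statement

We scale the airspeed to one and fix a wind $w\in C^3(\mathbb R^2,\mathbb R^2)$ with $|w|\le\bar c_0<1$. Let $X$ be the set of $\xi\in W^{1,\infty}((0,1),\mathbb R^2)$ with $\xi(0)=x_O$ and $\xi(1)=x_D\neq x_O$. The flight time is
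$$T(\xi)=\int_0^1f(\xi,\xi_\tau)\,d\tau,\qquad f(x,v)=\frac{-v\cdot w+\sqrt{(v\cdot w)^2+(1-|w|^2)|v|^2}}{1-|w|^2},$$
where $w=w(x)$. It does not depend on the parametrization, and $|v|/2\le f(x,v)\le|v|/(1-\bar c_0)$. As in [4], we minimize $T$ over $z=(L,\xi)$ subject to constant ground speed, $|\xi_\tau|^2=L^2$. The following is assumed throughout.

**Assumption A.** There is exactly one global minimizer $(L^{\star\star},\xi^{\star\star})$ with $L^{\star\star}>0$. For some $\underline{\mathcal B}>0$,
$$T''(\xi^{\star\star})[\delta\xi]^2\ge\underline{\mathcal B}\,\big(|\delta L|^2+\|\delta\xi\|_{H^1}^2\big)$$
for all $(\delta L,\delta\xi)\in\mathbb R\times W_0^{1,\infty}$ with $\xi_\tau^{\star\star}\cdot\delta\xi_\tau=L^{\star\star}\delta L$ almost everywhere.

Let $T^{\star\star}=T(\xi^{\star\star})$, and let $\Gamma$ be the arc length parametrization of $\xi^{\star\star}$. It is an embedded $C^4$ solution of the Euler–Lagrange equation, which we continue slightly beyond both ends. The map
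$$\Phi(s,y)=\Gamma(s)+y\,\Gamma'(s)^\perp$$
takes a thin open rectangle around $[0,L^{\star\star}]\times\{0\}$ diffeomorphically onto a tube $U$. On $U$ we use the coordinates $s,y$ and the direction field $e=\Gamma'(s)$. A hat denotes the preimage under $\Phi$. The *angular error* of a path in $U$ is
$$\Theta(\pi):=\operatorname*{ess\,sup}|\dot\pi-e|.$$

## 3 Two-Stage Optimization: Newton-KKT and Waypoint Graphs

### 3.1 Newton's Method

For $\chi=(L,\xi,\lambda)$ let
$$\mathcal L(\chi)=T(\xi)+\int_0^1\lambda\,(|\xi_\tau|^2-L^2)\,d\tau,\qquad F=\mathcal L'.$$
Then $\chi^{\star\star}=(L^{\star\star},\xi^{\star\star},0)$ is a zero of $F$. The Newton-KKT method of [4] is
$$F'(\chi^k)[\chi^{k+1}-\chi^k]=-F(\chi^k).$$
This is the stationarity condition of the *SQP subproblem*, which minimizes $T'(\xi^k)[\delta\xi]+\frac12\mathcal L_{zz}(\chi^k)[\delta z]^2$ under the linearized constraint.

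We set $\|\xi\|_{X^\infty}=\|\xi\|_{L^\infty}+\|\xi_\tau\|_{L^\infty}$. Let $\mathcal B(\chi^{\star\star},R)$ be the closed ball in the norm $|L|+\|\xi\|_{X^\infty}+\|\lambda\|_{L^\infty}$. We need the following unconditional form of the convergence theorem of [4]. Its proof in the appendix follows the usual $L^\infty$ approach to Lagrange–Newton methods, cf. [13].

**Lemma 1.** *There is an $R_C>0$ such that, from every point of $\mathcal B(\chi^{\star\star},R_C)$, the Newton iterates are well defined and converge quadratically to $\chi^{\star\star}$ in this norm.*

Every such radius satisfies
$$R_C\le L^{\star\star}. \tag{3}$$
Indeed, consider the path that rests at $x_O$ for a short time and then traverses $\xi^{\star\star}$ at constant speed. Its distance from $\xi^{\star\star}$ is arbitrarily close to $L^{\star\star}$, and $T$ is not differentiable there. So the method is not even defined on a larger ball.

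### 3.2 Waypoint Graphs

Let $\Omega$ be compact and convex, with the optimal route in its interior. We take $U$ so thin that its closure lies in that interior too. For a finite set $\eta\subset\Omega$ of waypoints, the digraph $G(\eta)$ has the vertices $\eta\cup\{x_O,x_D\}$. It has an arc of weight $T[a,b]$ whenever $0<|b-a|\le\ell$. An arc is *long* if its length is at least $\ell/10$. If every point of $\Omega$ is within $h\le\ell/2$ of a vertex, the graph is $(h,\ell-2h)$-dense in the sense of [3].

A *route* in the graph is a simple path from $x_O$ to $x_D$, and "shortest" refers to flight time. We identify a route with its constant speed parametrization $\xi$. Starting Newton's method from it means taking $\chi^0=(L,\xi,0)$, where $L$ is its length.

### 3.3 Breakdown in Still Air

In this subsection $w=0$, $x_O=0$ and $x_D=e_1$. Assumption A then holds.

**Lemma 2.** *Start from a polygon whose length $L$ is sufficiently close to $1$. The first Newton step is well defined. On an edge at angle $\psi$ to $e_1$, the quantity $\omega:=|\xi^1_\tau|^{-1}+2\lambda^1$ is constant and depends continuously on the corners. Uniformly as $L\to1$,*
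$$\omega=(2-\cos^2\psi)^{-1/2}+\cos\psi-1+o(1). \tag{4}$$
*If $\omega=0$ on some edge, then $F'(\chi^1)$ has an infinite-dimensional kernel. If $\omega<0$ on some edge, then the SQP subproblem at $\chi^1$ has no local minimizer.*

*Proof.* Write $\xi^0_\tau=Lu$, so that $\int_0^1u=e_1/L$. The Newton equations say that, for some constant $p\in\mathbb R^2$,
$$\xi^1_\tau=L^1u+L(p\cdot u^\perp)u^\perp,\qquad 2L\lambda^1=p\cdot u-1,$$
together with $\int\lambda^1=0$ and $\int\xi^1_\tau=e_1$. With $M=\int u^\perp(u^\perp)^T$, the last two conditions read
$$p_1=L,\qquad(L^1-L)e_1+L^2Mp=0,$$
where $L^1$ is the new iterate and $L^2$ is the square of $L$. They have a unique solution because $M_{22}>0$. As $L\to1$, we have $u\to e_1$ in the mean square. Thus $M\to\operatorname{diag}(0,1)$, $p\to e_1$ and $L^1\to1$, which gives (4).

Now let $\delta L=0$, and let $\delta\xi$ be supported in the parameter interval of one edge and orthogonal to the constant vector $\xi_\tau^1$ there. Then $\delta z$ lies in the kernel of the linearized constraint. Moreover, $\mathcal L_{zz}(\chi^1)[\delta z,\delta z']=\omega\int\delta\xi_\tau\cdot\delta\xi'_\tau$ for every $\delta z'$. Both remaining claims follow. ∎

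The main term of (4) is nondecreasing in $\cos\psi$. It is positive at $\cos\psi=1/2$ and equals $-3/35$ at $\cos\psi=1/5$.

**Theorem 3.** *In still air, let $h,\beta>0$, $1\le q<\infty$ and $0<\ell\le1/4$. There is a finite set $\eta$ with a waypoint within $h$ of every point of $\Omega$ such that the shortest route $\xi$ of $G(\eta)$ is unique as a curve and satisfies $\|\xi-\xi^{\star\star}\|_{W^{1,q}}\le\beta$, but the first Newton step from $\xi$ leads to a singular operator $F'(\chi^1)$.*

*Proof.* Take a finite $h$-net of $\Omega$ that avoids $[x_O,x_D]$. Every route through a net point has length at least $1+\beta_0$ for some $\beta_0>0$.

Let $p_\pm=\frac12e_1\pm\frac r2(\cos\psi,\sin\psi)$ with $\psi\in[\pi/3,\arccos(1/5)]$. Add the points of $[x_O,p_-]$ at distances $0,\ell,2\ell,\dots$ from $p_-$. Add the corresponding points of $[p_+,x_D]$, measured from $p_+$.

These two segments are parallel. For small $r$, their direction has positive inner product with $p_+-p_-$. Hence only $p_-$ and $p_+$ connect the two groups of vertices. The polygon $(x_O,p_-,p_+,x_D)$ has length at most $1+2r$, so it is the unique shortest route for small $r$. It tends to $\xi^{\star\star}$ in $W^{1,q}$ as $r\to0$, uniformly in $\psi$.

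By (4), the value of $\omega$ on the middle edge has opposite signs at the two ends of the range of $\psi$. It therefore vanishes for some $\psi$. ∎

Consequently, the $L^\infty$-neighborhood in [4] cannot be replaced by an $L^q$-neighborhood or by a bound on the flight time. No density condition in the sense of [3] makes the shortest route a safe starting point.

## 4 Proof of the Threshold

From now on the wind is again general. Probabilities refer to a Poisson process $\eta$ of intensity $n$ on $\Omega$. We fix $0<\alpha<1/2$ and set
$$\ell=n^{-\alpha},\quad\varepsilon=\frac1{n\ell^2},\quad\Lambda=\log n,\quad\delta_0=(\varepsilon+\ell)\Lambda^2,\quad\delta=(\varepsilon+\ell)\Lambda^4.$$
Note that $\ell\le\varepsilon^{3/2}$ if $\alpha\ge3/8$. We always assume that $n$ is large. The notation $A\lesssim B$ means $A\le\Lambda^CB$, and *w.h.p.* means with probability tending to one.

We use the Mecke formula [15, Ch. 4]. For measurable $\phi\ge0$,
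$$\mathbb E\sum_{x_1,\dots,x_k\in\eta\text{ distinct}}\phi(\eta\setminus\{x_1,\dots,x_k\},x)=n^k\int_{\Omega^k}\mathbb E\,\phi(\eta,x)\,dx. \tag{5}$$

We first show that the mean angular error is small on every scale down to $\ell$. Then we bound the largest error from above and from below.

### 4.1 Flight Time and Detour

The next two lemmas translate flight times into Euclidean quantities. They are proved in the appendix.

**Lemma 4.** *If $U$ is thin enough, every path $\pi$ from $x_O$ to $x_D$ in $U$ satisfies*
$$c\int_\pi\big(y^2+|\dot\pi-e|^2\big)\le T(\pi)-T^{\star\star}\le C\int_\pi\big(y^2+|\dot\pi-e|^2\big).$$
*Moreover, let $\xi\in X$ have constant speed $L$ and $T(\xi)-T^{\star\star}\le\beta^2$, with $\beta$ sufficiently small. Then $\xi$ lies in $U$, and*
$$|L-L^{\star\star}|+\|\xi-\xi^{\star\star}\|_{H^1}\le C\beta,\qquad\|\xi-\xi^{\star\star}\|_{X^\infty}=L^{\star\star}\Theta(\xi)+O(\beta). \tag{6}$$

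**Lemma 5.** *Let $\pi,\pi'$ be paths in $\Omega$ from $a$ to $b\ne a$, of length at most $d$, with $T(\pi)\le T(\pi')$.*

*(a) We have $D(\pi)\le CD(\pi')+Cd^3$.*

*(b) If both lie in $U\cap\{|y|\le\beta\}$ and the direction of $\hat b-\hat a$ is within $\beta$ of $e_1$, then $D(\hat\pi)\le CD(\hat\pi')+C\beta^2d^3$.*

*Furthermore, any path $[a,x]+[x,b]$ in $\Omega$ with detour $D$, spanning a triangle of area $A$, satisfies*
$$cD-CA\le T[a,x]+T[x,b]-T[a,b]\le CD+CA. \tag{7}$$

If the two edges in (7) have lengths $r_1,r_2$ and turning angle $\psi\in[0,\pi]$, the law of cosines gives
$$D\ge\frac{r_1r_2(1-\cos\psi)}{r_1+r_2},\qquad A\le r_1r_2\psi. \tag{8}$$

### 4.2 Mean Angular Error

A *$t$-box* is a rectangle of any orientation with sides $\ell/10$ and $t\ell\varepsilon$. Its area is $t/(10n)$. For $x\in U$, let $N(x)$ be the rectangle centered at $x$ with half-length $100\ell$ along $e(x)$ and half-width $\ell\delta\Lambda$. If $\alpha\ge3/8$, its area is at most $800\Lambda^5/n$.

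**Definition 1.** A set of waypoints is *dense* if it meets every $\Lambda^2$-box in $\Omega$. It is *regular* if, in addition, it has at most $\Lambda^6$ points in each $N(x)$.

**Lemma 6.** *Let $Q$ be a rectangle of area $\nu/n$, and let $\nu,t\ge1$. The probability that some rectangle in $Q\cap\Omega$ of area at least $t/n$ contains at most three waypoints is at most $C\nu^6e^{-t/32}$.*

*W.h.p., $\eta$ is dense. If $\alpha\ge3/8$, then w.h.p. it is regular and remains so after deleting any three points.*

The proof is in the appendix. Competitors to a shortest path come from the following variant of the rounding procedure in [3].

*Rounding.* Let two vertices be joined by a $C^2$ curve in $U$ of length at least $\ell/2$ and curvature at most $C$. Let $1\le t\le\Lambda^2$. Cut the curve into pieces of equal length between $\ell/4$ and $\ell/2$. At each cut, center a $t$-box whose long side is parallel to the tangent. If every box contains a waypoint, we obtain a path of long arcs that is at most twice as long as the curve. Each arc lies within $C\ell$ of its piece, and its direction is within $C(t\varepsilon+\ell)$ of the tangents of that piece.

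**Lemma 7.** *Let $\eta$ be dense, let $H\subseteq G(\eta)$ contain all long arcs, and let $\gamma$ be a shortest route in $H$. Then $T(\gamma)-T^{\star\star}\le C\delta_0^2$, and $|y|\le C\delta_0$ on $\gamma$. Every piece $\pi$ of $\gamma$ satisfies*
$$\int_\pi|\dot\pi-e|^2\le\delta^2\max\{|\pi|,\ell\}. \tag{9}$$

*Proof.* Rounding $\Gamma$ with $t=\Lambda^2$ gives a path in $H$ with $|y|+|\dot\pi-e|\le C\delta_0$. The first two claims follow from Lemma 4.

For a subpath $\pi$ between vertices with $|\hat\pi|\ge2\ell$, define
$$\beta(\pi)^2=\frac1{|\hat\pi|}\int_{\hat\pi}|\dot{\hat\pi}-e_1|^2.$$
Since $|\dot{\hat\pi}-e_1|$ and $|\dot\pi-e|$ are comparable, $\beta(\gamma)\le C\delta_0$.

Suppose that $\beta(\pi)\le1/10$. The mean $\bar u$ of $\dot{\hat\pi}$ satisfies $|\bar u-e_1|\le\beta(\pi)$. So the chord of $\hat\pi$ has length at least $0.9|\hat\pi|$ and direction within $2\beta(\pi)$ of $e_1$. Round the image of this chord under $\Phi$. This gives a path $\pi'$ in $H$ with $|y|\le C\delta_0$ and $D(\hat\pi')\le C|\hat\pi|\delta_0^2$. As $T(\pi)\le T(\pi')$, Lemma 5(b) yields
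$$\int_{\hat\pi}|\dot{\hat\pi}-\bar u|^2\le2D(\hat\pi)\le C|\hat\pi|\big(\delta_0^2+|\hat\pi|^2\beta(\pi)^2\big).$$
Hence every subpath $\pi_1\subseteq\pi$ with $|\hat\pi_1|\ge|\hat\pi|/3$ satisfies
$$\beta(\pi_1)\le(1+C|\hat\pi|)\,\beta(\pi)+C\delta_0. \tag{10}$$

Given any subpath with $|\hat\pi|\ge2\ell$, add arcs until its length has doubled or all of $\gamma$ is reached, and repeat. This produces $O(\Lambda)$ nested subpaths. Consecutive lengths have ratio at most $3$, and the sum of all lengths is bounded. Applying (10) downward from $\gamma$ gives $\beta\le C\delta_0\Lambda$ for all of them. In particular, $\beta\le1/10$ holds at every step. Since $\delta=\delta_0\Lambda^2$, we obtain (9) by extending the given piece to such a subpath. ∎

We record some consequences. By (9), $s$ increases by $(1+O(\delta))|\pi|$ along any piece of length at least $\ell$. So points of $\gamma$ at distance $O(\ell)$ are joined by a piece of length $O(\ell)$. For such a piece, from $x$ to $x'$,
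$$x'-x=|\pi|\,e(x)+O(\ell\delta),\qquad D(\pi)\le C\ell\delta^2. \tag{11}$$
In particular, long arcs of $\gamma$ have angular error $O(\delta)$. A piece of length at most $90\ell$ lies in $N(x)$ for each of its points $x$. If every $N(x)$ contains $\lesssim1$ waypoints, then $\gamma$ has $\lesssim1$ vertices in any ball of radius $\ell\Lambda$, and $\lesssim1/\ell$ vertices in total.

### 4.3 Upper Bound for the Angular Error

A large angular error forces a rigid local pattern.

**Lemma 8.** *Let $\eta$ be dense, and let $\gamma$ be a shortest route in $G(\eta)$ with $\Theta:=\Theta(\gamma)\ge\delta\Lambda$. Then $\gamma$ has a subpath from a vertex $x_2$ to a vertex $x_3=x_2+ru$, with $r>0$ and $|u|=1$, such that the following holds.*

*(a) Its length is at most $2r$, and its tangents are within $C\ell$ of $u$. Moreover, $|u-e(x_2)|=\Theta+O(\ell)$ and $r\Theta^2\le8\ell\delta^2$.*

*(b) The predecessor $x_1$ of $x_2$ and the successor $x_4$ of $x_3$, where they exist, satisfy*
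$$\ell-2r\le|x_2-x_1|\le\ell,\qquad\ell-2r\le|x_4-x_3|\le\ell.$$

*Furthermore, $\Theta\le\sqrt2+o(1)$.*

*Proof.* Call an inner vertex of $\gamma$ *flat* if its two neighbors on $\gamma$ are at most $\ell$ apart. Skipping a flat vertex is possible and does not save time. By (7) and (8), its turning angle is therefore at most $C$ times the total length of its two arcs.

Start with an arc on which $\Theta$ is attained, and extend it in both directions across flat vertices, one arc at a time. As long as the resulting subpath $\pi$ has length at most $2\ell$, its tangents vary by at most $C\ell$. Then (9) gives $|\pi|\Theta^2/4\le2\ell\delta^2$, so in fact $|\pi|=o(\ell)$. The bound $2\ell$ thus survives each extension, and (a) follows.

When the process stops, neither end is flat. If $x_2\ne x_O$ and $x'$ is its successor, then $|x'-x_1|>\ell$ and $|x'-x_2|\le2r$. The same reasoning at $x_3$ completes (b).

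Finally, $x_2\ne x_O$ or $x_3\ne x_D$, and by symmetry we assume the former. Since $|x'-x_1|>|x_2-x_1|$ and $r=o(\ell)$, the turning angle at $x_2$ is at most $\pi/2+o(1)$. The arc $[x_1,x_2]$ is long and has error $O(\delta)$. Hence $\Theta\le\sqrt2+o(1)$. ∎

**Theorem 9.** *(a) If $\alpha<3/8$ and $\vartheta>0$ is fixed, then w.h.p. every shortest route in $G(\eta)$ has $\Theta<\vartheta$.*

*(b) If $3/8\le\alpha<7/15$, the same holds with $\vartheta=\varepsilon\ell^{-1/7}\Lambda^K$ for a sufficiently large constant $K$.*

*Proof.* Assume the conclusions of Lemma 6, and suppose that a shortest route $\gamma$ has $\Theta(\gamma)\ge\vartheta$. We use the notation of Lemma 8 and its proof.

(a) By symmetry, let $x_2\ne x_O$. The turning angle at $x_2$ is at least $\vartheta/2$. By (7) and (8), the path $(x_1,x_2,x')$ is slower than $[x_1,x']$ by at least $c\vartheta^2|x'-x_2|$.

Take a waypoint $q$ in the $\Lambda^2$-box centered at the midpoint of $[x_1,x']$ and aligned with it. Then $(x_1,q,x')$ is a path in the graph. By (7), it exceeds $T[x_1,x']$ by $\lesssim\ell\varepsilon^2+\ell^2\varepsilon$. Optimality of $\gamma$ gives $|x'-x_2|\lesssim\ell\varepsilon^2+1/n$.

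The expected number of pairs of vertices this close in the strip $|y|\le C\delta_0$ is
$$\lesssim n^2(\varepsilon+\ell)(\ell\varepsilon^2+1/n)^2\lesssim\ell+\varepsilon^3/\ell^2=n^{-\alpha}+n^{8\alpha-3}.$$
This proves (a).

(b) *Errors near the ends.* Suppose that $x_2=x_O$, $x_3=x_D$ or $x_4=x_D$. Then $x_2,x_3\in N(x)$ for an endpoint $x$ of the route. The polar coordinates $(r,\psi)$ of $x_3-x_2$ relative to $e(x)$ satisfy $|\psi|\ge\vartheta/2$ and $r\psi^2\le C\ell\delta^2$. This region has area at most $C\ell^2\delta^4\vartheta^{-3}$. The expected number of such pairs is therefore $\lesssim(\varepsilon/\vartheta)^3\le\ell^{3/7}$, and we may disregard this case.

*The measure of kinks.* Otherwise let $a=x_1$, and let $b$ be the successor of $x_4$. We call $(a,x_2,x_3,x_4,b)$ a *kink*. Its *level* is the least $\sigma=2^k\sigma_0$, $k\ge0$, with $D(\gamma_{ab})\le\sigma$, where $\sigma_0=\ell^3\Lambda$. By (11), there are $O(\Lambda)$ levels, and $\bar\sigma:=\sigma/(\ell\varepsilon^2)\lesssim1$.

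Let $\zeta$ be a regular set of waypoints and $a,b$ vertices of $G(\zeta)$. Let $\mathcal K_\sigma(\zeta,a,b)$ consist of the triples $(x_2,x_3,x_4)$ that form, with $a$ and $b$, a kink of level $\sigma$ in $G(\zeta\cup\{x_2,x_3,x_4\})$.

Use polar coordinates $(r,\psi)$ for $x_3-x_2$ relative to $e(a)$. The direction of $b-a$ is $e(a)+O(\delta)$. Hence (1) and Lemma 8(a) give $|\psi|\ge\vartheta/2$ and $r\psi^2\le C\sigma$. Given $(r,\psi)$, Lemma 8(b) confines $x_2$ to the intersection of $N(a)$ with an annulus of width $2r$. This set has area $\lesssim r\ell\varepsilon$. The same holds for $x_4$ and $N(x_3)$. Therefore
$$n^3\operatorname{vol}\mathcal K_\sigma(\zeta,a,b)\lesssim n^3\ell^2\varepsilon^2\int_{\vartheta/2}^\pi\int_0^{C\sigma/\psi^2}r^3\,dr\,d\psi\lesssim\bar\sigma^4\Big(\frac\varepsilon\vartheta\Big)^7. \tag{12}$$

*The number of sites for a kink.* Let $M_\sigma(\zeta)$ count the pairs $(a,b)$ with $\mathcal K_\sigma(\zeta,a,b)\ne\emptyset$. Set it to zero if $\zeta$ is not regular. We claim that
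$$\bar\sigma^4\,\mathbb EM_\sigma(\eta)\lesssim1/\ell. \tag{13}$$
For $\sigma=\sigma_0$ we use only $b\in N(a)$. This gives $\mathbb EM_\sigma\lesssim n$, and $n\bar\sigma^4\lesssim n(\ell/\varepsilon)^8=n^{9-24\alpha}\le1$.

Now let $\sigma>\sigma_0$. Fix a counted pair and a route $\gamma$ that witnesses it. Then $1.9\ell\le|b-a|\le3.1\ell$. At the three quarter points of $[a,b]$, center aligned rectangles of size $\ell/10\times\sqrt{\ell\sigma}/\Lambda$. Choose any points $q_1,q_2,q_3$ in them, one in each.

The path $(a,q_1,q_2,q_3,b)$ has admissible arcs and detour at most $C\sigma/\Lambda^2$, whereas $D(\gamma_{ab})>\sigma/2$. By Lemma 5(a), it is strictly faster than $\gamma_{ab}$. The rest of $\gamma$ lies in $G(\zeta)$, and $\gamma$ is at least as fast as every route in $G(\zeta)$. So *every* shortest route in $G(\zeta\cup\{q_1,q_2,q_3\})$ visits some $q_i$.

Conversely, fix the enlarged set of waypoints and one of its shortest routes. This route has $\lesssim1/\ell$ vertices, and the five points $a,q_1,q_2,q_3,b$ all lie in each $N(q_i)$. The enlarged set thus arises in $\lesssim1/\ell$ ways. Each of the three rectangles has area $\gtrsim\bar\sigma^{1/2}/n$. So (5) gives $\bar\sigma^{3/2}\,\mathbb EM_\sigma\lesssim1/\ell$, which implies (13).

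Finally, apply (5), (12) and (13), and sum over the levels. The expected number of kinks in $G(\eta)$ for which $\eta\setminus\{x_2,x_3,x_4\}$ is regular is
$$\lesssim\ell^{-1}(\varepsilon/\vartheta)^7=\Lambda^{-7K}.$$
The hidden power of $\Lambda$ does not depend on $K$. By Lemma 6, this proves (b). ∎

### 4.4 Lower Bound for the Angular Error

In this subsection let $3/8\le\alpha<1/2$. Fix $0<\bar\vartheta<\sqrt2$, on which constants may depend, and let $\delta\Lambda\le\vartheta\le\bar\vartheta$.

Obtain $H(\eta)$ from $G(\eta)$ by deleting every arc that is not long, starts at a point $x\in U$, and has a direction $u$ with $|u-e(x)|>\vartheta$. This graph contains all routes in $U$ with $\Theta\le\vartheta$, and Lemma 7 applies to it. We show that its shortest route can be improved in $G(\eta)$ at many separate places.

**Definition 2.** Let $T_0=10\ell/(1-\bar c_0)$. A vertex $x$ of a route $\gamma$ is *improvable* if there is a later vertex $x'$ with $T(\gamma_{xx'})\le T_0$ such that $G(\eta)$ contains a strictly faster path from $x$ to $x'$.

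Both of these paths lie within distance $2T_0$ of $x$.

Set $\varepsilon_k=\varepsilon\Lambda^{-11-k}$ for $k=0,1,2$, so that $\ell\ll\varepsilon_2\ll\varepsilon_1\ll\varepsilon_0$. Let $t_0=C_1\log\Lambda$. A point $x\in U$ is *good* if

- every $t_0$-box in $N(x)$ contains a waypoint, and
- no waypoint in $N(x)$ is within $2\ell\varepsilon_0$ of the segment between two other waypoints in $N(x)$.

By Lemma 6, the first condition fails with probability at most $1/\Lambda$ if the constant $C_1$ is large. By (5), the second fails with probability at most $C\Lambda^{10}n\ell^2\varepsilon_0=C/\Lambda$.

A *window* of a route $\gamma$ is a pair of vertices $(a,b)$ obtained as follows. Take a point of $\gamma$ that is within $\ell\delta$ of a good point and at path distance at least $100\ell$ from both ends. Then $a$ is the first vertex from that point on, and $b$ is the first later vertex with $|\gamma_{ab}|\ge4\ell$.

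**Lemma 10.** *There is a constant $c_0>0$ such that w.h.p. every shortest route in $H(\eta)$ has at least $c_0/\ell$ windows.*

*Proof.* Let $m=\lfloor L^{\star\star}/(300\ell)\rfloor-1$ and $x_{ij}=\Phi(300i\ell,j\ell\delta)$. Consider integer sequences $j_0=0,j_1,\dots,j_m$ with steps of size at most $400$. For each sequence the rectangles $N(x_{ij_i})$, $1\le i\le m$, are disjoint. So their centers are good independently of each other. The probability that some sequence has at least $m/2$ centers that are not good is at most
$$801^m\,2^m\,(C/\Lambda)^{m/2}\to0.$$
If $\eta$ is dense, (9) shows that a shortest route passes within $\ell\delta$ of all centers of some such sequence. Each good center gives a different window. ∎

Now let $\eta$ be regular, let $\gamma$ be a shortest route in $H(\eta)$, and let $(a,b)$ be a window. The subpath $\gamma_{ab}$ has an inner vertex and lies in the rectangle of the good point. So (2) gives
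$$D(\gamma_{ab})\ge\ell\varepsilon_0^2. \tag{14}$$
Choose Cartesian coordinates with $a=0$ and $b=(d,0)$, where $3.9\ell\le d\le5\ell$. By (11), the following holds.

- (W1) Every $t_0$-box that lies within $20\ell$ of $a$ and has ordinates $O(\ell\delta)$ contains a waypoint.
- (W2) Points of $\gamma$ within $20\ell$ of $a$ have ordinate $O(\ell\delta)$. Among them, those on $\gamma_{\le a}$ have abscissa at most $o(\ell)$, and those on $\gamma_{\ge b}$ have abscissa at least $d-o(\ell)$.

We insert a chain $p_1,\dots,p_6$ with a kink at $[p_2,p_3]$, and two bypass points $q_1,q_2$. Fix $c_1>0$ with $1-\frac12(1+2c_1)^2\bar\vartheta^2\ge2c_1$, and put $r_0=\ell\varepsilon_2^2/\vartheta^2$ and $d_0=(d-2.7\ell)/3$. Let $\mathcal P(a,b)$ be the set of all such eight-point *patterns* satisfying these conditions.

1. The abscissae of $p_1,q_1,q_2,p_5,p_6$ are within $\ell/20$ of $0.7\ell$, $1.2\ell$, $2.2\ell$, $2.7\ell+d_0$, $2.7\ell+2d_0$, respectively.
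2. The ordinates of $p_1,p_2,p_4,p_5,p_6$ have modulus at most $\ell\varepsilon_2$. Those of $q_1,q_2$ lie in $[\ell\varepsilon_1,2\ell\varepsilon_1]$.
3. The point $p_2$ lies to the right of $p_1$, and $p_4$ to the right of $p_3$, each at a distance in $[\ell-c_1r_0,\ell]$.
4. We have $p_3-p_2=r(\cos\psi,\sin\psi)$ with $r\in[r_0,2r_0]$, $\psi\in(0,\pi/2)$ and $(1+c_1)\vartheta\le2\sin(\psi/2)\le(1+2c_1)\vartheta$.

Since $\cos\psi\ge2c_1$, both $|p_3-p_1|$ and $|p_4-p_2|$ exceed $\ell$. So $(p_2,p_3)$ is the only arc from $\{p_1,p_2\}$ to $\{p_3,\dots,p_6\}$. It does not belong to $H$, because $r=o(\ell)$ and its error is at least $(1+c_1)\vartheta-C\delta$. The ordinate of $p_3$ has modulus at most $2\ell\varepsilon_2$.

Choose the points in the order $p_1,\dots,p_6,q_1,q_2$. After multiplication by $n$, the available area is $\gtrsim(\varepsilon/\vartheta)^2$ for each of $p_2$ and $p_4$. It is $\gtrsim(\varepsilon/\vartheta)^3$ for $p_3$, and $\gtrsim1$ for the others. Hence
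$$n^8\operatorname{vol}\mathcal P(a,b)\gtrsim(\varepsilon/\vartheta)^7. \tag{15}$$

For a large constant $C_2$, let
$$\mathcal S(a,b)=[-\ell,d+\ell]\times[-C_2t_0\ell\varepsilon,\;C_2t_0\ell\varepsilon].$$
Delete all waypoints in $\mathcal S(a,b)$ that are not vertices of $\gamma_{\le a}$ or $\gamma_{\ge b}$. Then insert a pattern consisting of new points. Call the result $\eta'$.

**Lemma 11.** *(a) Every shortest route in $H(\eta')$ contains $p_1$ as an improvable vertex.*

*(b) If $\gamma$ has at most $j$ improvable vertices, then some shortest route in $H(\eta')$ has at most $j+\Lambda^C$.*

*Proof.* The two paths
$$(a,p_1,q_1,p_3,p_4,p_5,p_6,b),\qquad(a,p_1,p_2,q_2,p_4,p_5,p_6,b)$$
consist of long arcs with slopes $O(\varepsilon_1)$. Each new point $p$ lies on one of them, say $\rho$. The polygons $\rho$, $\rho_{ap}+[p,b]$ and $[a,p]+\rho_{pb}$ have detour $O(\ell\varepsilon_1^2)$. By (14) and Lemma 5(a), all three are strictly faster than $\gamma_{ab}$.

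Let $\gamma'$ be any shortest route in $H(\eta')$. It is strictly faster than $\gamma$, so it visits a new point.

*Entering the pattern.* Let $p$ be the first new point on $\gamma'$, and let $x$ be its predecessor. Optimality gives $T(\gamma'_{\le p})\le T(\gamma_{\le a})+T(\rho_{ap})$, and so
$$T(\gamma'_{\le x})+T[x,p]+T[p,b]<T(\gamma_{\le b}). \tag{16}$$
Choose a vertex $b'$ with $3\ell\le|\gamma_{bb'}|\le4\ell$, and set $\pi=[x,p]+[p,b]+\gamma_{bb'}$. The path $\gamma'_{\le x}$ lies in $H(\eta)$, where $\gamma$ is optimal. So (16) implies that $\pi$ is faster than every path from $x$ to $b'$ in $H(\eta)$. Note that $|\pi|\le10\ell$, and that both $x$ and $p$ are at distance at least $\ell$ from $b'$.

Round $[x,b']$ in $\eta$ with $t=\Lambda^2$. Lemma 5(a) gives $D(\pi)\le C\ell\delta^2$. By (2), $p$ is within $C\ell\delta$ of $[x,b']$. Since $p$ and $b'$ have ordinates $O(\ell\delta)$, linear extrapolation shows that $x$ does too.

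By (W1), we may now round both $[a,b']$ and $[x,b']$ in $\eta$ with $t=t_0$. This gives
$$D(\gamma_{ab'})\le C\ell t_0^2\varepsilon^2,\qquad D(\pi)\le C\ell t_0^2\varepsilon^2.$$
By (2), $b$ is within $Ct_0\ell\varepsilon$ of $[a,b']$, so $b'$ has ordinate $O(t_0\ell\varepsilon)$. Likewise $p$ is within $Ct_0\ell\varepsilon$ of $[x,b']$, so $x$ has ordinate $O(t_0\ell\varepsilon)$. These constants do not depend on $C_2$. Thus $x\in\mathcal S(a,b)$ if $C_2$ is large.

Since $x$ was not deleted, it is a vertex of $\gamma_{\le a}$ or of $\gamma_{\ge b}$. The second case contradicts (16). By (W2), the only new point within reach of $x$ is then $p=p_1$.

*Leaving the pattern.* Apply the mirror image of this argument, using $[a,p]+\rho_{pb}$ and a vertex before $a$. It shows that the successor $x'$ of the last new point $p'$ lies on $\gamma_{\ge b}$. By (W2), $p'\in\{p_5,p_6\}$.

*Inside the pattern.* The subpath $\gamma'_{p_1p'}$ is at least as fast as $\rho_{p_1p'}$. So it takes time at most $T_0$ and has detour $O(\ell\varepsilon_1^2)$. It cannot use $(p_2,p_3)$, and must therefore visit a vertex off the chain. This vertex is a bypass point, lies outside $\mathcal S(a,b)$, or belongs to $\gamma_{\le a}$ or $\gamma_{\ge b}$. In each case its distance from $[p_1,p']$ is at least $\ell\varepsilon_1/2$. By (2),
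$$D(\gamma'_{p_1p'})\ge c\ell\varepsilon_1^2.$$
The chain $(p_1,p_2,\dots,p')$ is a path in $G(\eta')$ with detour at most $C\ell\varepsilon_2^2+r\psi^2\le C\ell\varepsilon_2^2$. By Lemma 5(a), it is strictly faster. This proves (a).

For (b), note that $\gamma_{\le x}+\gamma'_{xx'}+\gamma_{\ge x'}$ is again a shortest route in $H(\eta')$. If one of its improvable vertices is farther than $C\ell$ from $a$, both paths in Definition 2 avoid the modified part. That vertex was then already improvable for $\gamma$ in $G(\eta)$. Finally, $\gamma'_{p_1p'}\subset N(a)$ by (2), so the route has $\lesssim1$ vertices within $C\ell$ of $a$. ∎

**Theorem 12.** *Let $3/8\le\alpha<1/2$ and $\bar\vartheta<\sqrt2$. There is a constant $K$ such that, if $\delta\Lambda\le\vartheta\le\bar\vartheta$ and*
$$k:=\ell^{-1}(\varepsilon/\vartheta)^7\Lambda^{-K}\ge1,$$
*then w.h.p. at least $2^k-1$ routes in $G(\eta)$ are strictly faster than every route in $H(\eta)$.*

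*Proof.* Let $j=k\Lambda^{K/2}$. Let $\mathcal A$ be the event that $\eta$ is regular and that $H(\eta)$ has a shortest route with at least $c_0/\ell$ windows and at most $j$ improvable vertices. On $\mathcal A$, select the lexicographically first such route. We count modifications in two ways.

Define $I(\zeta,Z,g,a,b)=1$ if all of the following hold, and $I=0$ otherwise:

- $\zeta\cup Z\in\mathcal A$, and $(a,b)$ is a window of its selected route;
- $Z$ is exactly the set of waypoints deleted for this window;
- $g\in\mathcal P(a,b)$ consists of new points.

Consider
$$\Sigma=\mathbb E\sum_{a,b\in\eta}\sum_{i\ge0}\frac{n^{i+8}}{i!}\int_{\Omega^8}\int_{\Omega^i}I(\eta,\{z_1,\dots,z_i\},g,a,b)\,dz\,dg.$$
Applying (5) to the variables $z$ and using (15), we get
$$\Sigma=\mathbb E\Big[1_{\mathcal A}\sum_{\text{windows }(a,b)}n^8\operatorname{vol}\mathcal P(a,b)\Big]\gtrsim\mathbb P(\mathcal A)\,\ell^{-1}(\varepsilon/\vartheta)^7.$$
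Applying (5) to $g$ instead, we get
$$\Sigma=\mathbb E\sum_{(a,g,b)}\sum_{i\ge0}\frac{n^i}{i!}\int_{\Omega^i}I(\eta\setminus g,\{z_1,\dots,z_i\},g,a,b)\,dz,$$
where $(a,g,b)$ runs over tuples of ten distinct waypoints. All $z_1,\dots,z_i$ must lie in $\mathcal S(a,b)$. The sum over $i$ is therefore at most
$$\exp(n\operatorname{vol}\mathcal S(a,b))\le\exp(14C_2t_0)\lesssim1.$$

Suppose that some tuple contributes. Then every $N(x)$ contains at most $\Lambda^6+8$ points of $\eta$. By Lemma 11(b), $H(\eta)$ has a shortest route with $\lesssim j$ improvable vertices. By Lemma 11(a), the point $p_1$ of *every* contributing tuple is among these vertices. The other nine points lie in $N(p_1)$. So $\lesssim j$ tuples contribute, and $\Sigma\lesssim j$.

Together, the two bounds give $\mathbb P(\mathcal A)\lesssim\Lambda^{-K/2}$, with a hidden power of $\Lambda$ that does not depend on $K$. Take $K$ large. By Lemmas 6 and 10, w.h.p. a shortest route $\gamma$ in $H(\eta)$ has more than $j$ improvable vertices. Among them we can greedily select at least $j/\Lambda^C\ge k$ at mutual distance $\ell\Lambda$ or more.

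For each selected vertex, take the ball of radius $2T_0$ around it, and the smallest subpath of $\gamma$ that contains all vertices of $\gamma$ in this ball. This subpath has length $O(\ell)$. Inserting the faster path and erasing loops gives a strictly faster simple replacement that avoids the other vertices of $\gamma$. Different replacements are disjoint. So each nonempty subset of them gives a different route that is strictly faster than $\gamma$. ∎

### 4.5 The Threshold

We can now combine the two bounds. Let $\xi_{(1)},\xi_{(2)},\dots$ be the routes of $G(\eta)$ in order of flight time, as Yen's algorithm lists them. Ties may be broken arbitrarily.

**Theorem 13.** *Let $w\in C^3$ with $\sup|w|<1$, and let Assumption A hold. Let $\eta$ be a Poisson process of intensity $n$ on $\Omega$, and let $\ell=n^{-\alpha}$ with fixed $\alpha$.*

*(a) If $0<\alpha<7/15$, then $\|\xi_{(1)}-\xi^{\star\star}\|_{X^\infty}\to0$ in probability. W.h.p., Newton's method started from $\xi_{(1)}$ converges quadratically to $\chi^{\star\star}$.*

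*(b) If $3/8\le\alpha<7/15$, there is a $K$ such that w.h.p.*
$$\frac{(\log n)^{-K}}{n\,\ell^{15/7}}\le\|\xi_{(1)}-\xi^{\star\star}\|_{X^\infty}\le\frac{(\log n)^K}{n\,\ell^{15/7}}.$$

*(c) If $7/15<\alpha<1/2$, then $\|\xi_{(1)}-\xi^{\star\star}\|_{X^\infty}\to\sqrt2L^{\star\star}$ in probability. For each $R<\sqrt2L^{\star\star}$ there is a $K$ such that w.h.p. the routes $\xi_{(i)}$ with*
$$i\le\exp\big(n^{15\alpha-7}(\log n)^{-K}\big)$$
*all exist and satisfy $\|\xi_{(i)}-\xi^{\star\star}\|_{X^\infty}>R$, although $T(\xi_{(i)})-T^{\star\star}\le C\delta_0^2$.*

*(d) If $0<\alpha<1/2$ and all arcs shorter than $\ell/10$ are deleted, then w.h.p. every shortest route $\xi$ satisfies $\|\xi-\xi^{\star\star}\|_{X^\infty}\le C\delta$, and Newton's method converges quadratically from it.*

*Proof.* By Lemmas 6 and 7, w.h.p. (6) applies to $\xi_{(1)}$ with $\beta=C\delta_0$. Note that
$$\varepsilon\ell^{-1/7}=n^{-1}\ell^{-15/7}=n^{(15\alpha-7)/7}.$$
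Theorem 9 and Lemma 1 now give (a) and the upper bound in (b).

For the lower bound in (b), apply Theorem 12 with $\bar\vartheta=1$ and $\vartheta=\varepsilon\ell^{-1/7}\Lambda^{-K/7}$, so that $k=1$. W.h.p., $\xi_{(1)}$ is not a route of $H(\eta)$, and hence $\Theta(\xi_{(1)})>\vartheta$. Since $\delta_0=o(\vartheta)$, the bound follows from (6).

For (c), fix a positive $\vartheta\in(R/L^{\star\star},\sqrt2)$. Then Theorem 12 applies with $k\gtrsim n^{15\alpha-7}$. The first $\lceil2^k-1\rceil$ routes are strictly faster than a shortest route in $H(\eta)$. By Lemma 7, their excess flight time is at most $C\delta_0^2$. They lie in $U$ but not in $H(\eta)$, so they have $\Theta>\vartheta$. By (6), their distance from $\xi^{\star\star}$ is at least $L^{\star\star}\vartheta-C\delta_0>R$. The matching upper bound for $\xi_{(1)}$ comes from Lemma 8.

For (d), apply Lemma 7 to the graph of long arcs. By (11), $\Theta(\xi)\le C\delta$. Conclude with (6) and Lemma 1. ∎

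In view of (3), part (c) covers every radius that an improved analysis of Newton's method could provide. In still air, these routes also make the SQP form of the method fail.

**Corollary 14.** *Let $w=0$, $x_O=0$, $x_D=e_1$ and $7/15<\alpha<1/2$. There is a $K$ such that w.h.p. the following holds for each $i\le\exp(n^{15\alpha-7}(\log n)^{-K})$. If the method is started from $\xi_{(i)}$, its second SQP subproblem has no local minimizer.*

*Proof.* Take $\vartheta=\sqrt{8/5}$ in the proof of (c). Each of these routes has length $1+O(\delta_0^2)$ and an arc with $\cos\psi<1/5$. On this arc, (4) gives $\omega\le-3/35+o(1)$. Apply Lemma 2. ∎

## 5 Conclusion

The two-norm discrepancy in [4] limits the two-stage method itself. The $L^\infty$-neighborhood cannot be weakened to an $L^q$-neighborhood, and density alone does not place the shortest route inside it. For Poisson waypoints and under Assumption A, the transition occurs at the connection radius $n^{-7/15}$. There the rank of the first route in the ball of convergence jumps from one to at least stretched exponential in $n$.

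The scaling $h\sim\ell^2$ recommended in [3] corresponds to $\alpha=1/4$, up to logarithms. For random waypoints it is thus on the safe side. Sparser random graphs become safe when their short arcs are deleted.

We have not determined the logarithmic factors, the behavior at $\alpha=7/15$, or the rate for $\alpha<3/8$. Above the threshold, we do not claim that the plain Newton iteration, which accepts saddle points of its subproblems, can never reach the optimum.

## A Supplementary Material

### A.1 Local Convergence

*Proof of Lemma 1.* Write $v=\xi_\tau$ and $\xi=x_O+\int_0^\tau v$, and introduce a constant $p\in\mathbb R^2$. Then $F=0$ is equivalent to the vanishing, for some $p$, of
$$\Psi(v,\lambda,L,p)=\Big(f_v+2\lambda v-\int_0^\tau f_x-p,\;\;|v|^2-L^2,\;\;L\int_0^1\lambda,\;\;\xi(1)-x_D\Big).$$
Since $p$ enters linearly and the last component is affine, Newton's method for $\Psi$ produces the same iterates $\chi^k$. Near the solution, $\Psi$ is a $C^2$ map of $(L^\infty)^3\times\mathbb R^3$ into itself. By the classical local convergence theorem, it suffices to show that $\Psi'$ is invertible at the solution.

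Up to a compact operator, $\Psi'$ is the identity on $\mathbb R^3$ together with pointwise multiplication by
$$\begin{pmatrix}f_{vv}&2v\\2v^T&0\end{pmatrix}.$$
This matrix is uniformly invertible because $f_{vv}$ is positive on $v^\perp$. So $\Psi'$ is a Fredholm operator of index zero.

Take an element of its kernel. It satisfies $v\cdot\delta v=L\,\delta L$, $\int\delta\lambda=0$ and $\delta\xi(1)=0$. Testing the first equation with $\delta v$ gives $T''(\xi^{\star\star})[\delta\xi]^2=0$. By Assumption A, $\delta\xi=0$ and $\delta L=0$. What remains is $2\,\delta\lambda\,v=\delta p$. If $\delta p\ne0$, then $\delta\lambda$ is continuous and has no zero, contradicting $\int\delta\lambda=0$. Hence the kernel is trivial. ∎

### A.2 Bounds on the Flight Time

The integrand has the form $f(x,v)=|A(x)v|+b(x)\cdot v$, with $A$ and $A^{-1}$ bounded. So does the integrand in tube coordinates, $\hat f(x,v)=f(\Phi(x),\Phi'(x)v)$. The map $v\mapsto Av/|Av|$ is bi-Lipschitz on the unit circle. Thus, for unit vectors $u,v$,
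$$c|v-u|^2\le f(x,v)-f_v(x,u)\cdot v\le C|v-u|^2, \tag{17}$$
and likewise for $\hat f$.

*Proof of Lemma 4.* We use the classical construction of a calibration. Let $\phi(s,y,m)=\hat f((s,y),(1,m))$. The second variation at $y=0$ is
$$Q(y)=\int_0^{L^{\star\star}}\big(\phi_{mm}y'^2+2\phi_{ym}yy'+\phi_{yy}y^2\big)\,ds.$$
It equals $T''(\xi^{\star\star})$ applied to the normal field $y\,\Gamma'^\perp$.

By reparametrization invariance, adding a tangential field $a\,\Gamma'$ with zero boundary values does not change this value. Choose $a$ so that $a'-\kappa y$ is constant, where $\kappa$ is the curvature of $\Gamma$. The sum of the two fields then satisfies the constraint in Assumption A. Hence $Q(y)\ge2\mu\int y^2$ for some $\mu>0$.

So $Q(y)-\mu\int y^2$ is positive definite, and $\phi_{mm}>0$. By Jacobi's theory [14, Ch. 5], such a form has no conjugate points, and its Riccati equation
$$(\phi_{yy}-\mu-W')\,\phi_{mm}=(\phi_{ym}-W)^2$$
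has a $C^1$ solution on the whole interval. This solution extends slightly beyond the ends. Set
$$S(s,y)=\int_0^s\phi(t,0,0)\,dt+\phi_m(s,0,0)\,y+\tfrac12W(s)\,y^2.$$

At $y=m=0$, the function $\phi-S_s-S_ym$ and its gradient in $(y,m)$ vanish, by the Euler–Lagrange equation. Its Hessian there is positive definite, by the Riccati equation. Thus $\hat f(x,v)-\nabla S(x)\cdot v$ is comparable to $y^2+|v-e_1|^2$ for small $y$ and unit vectors $v$ near $e_1$. For the other unit vectors the same follows from (17) and continuity, since $\nabla S=\hat f_v(\cdot,e_1)$ at $y=0$. Integration along $\hat\pi$ proves the first claim.

By the Arzelà–Ascoli theorem, lower semicontinuity of $T$ and uniqueness of the minimizer, $\xi$ lies in $U$ if $\beta$ is small. With respect to its arc length $t$,
$$y_t=\dot\xi\cdot e^\perp,\qquad s_t=\frac{\dot\xi\cdot e}{1-\kappa y}.$$
The first claim gives $\int|\dot\xi-e|^2\le C\beta^2$. Hence $|y|+|s-t|\le C\beta$ and $|L-L^{\star\star}|\le C\beta$. It follows that
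$$\xi-\xi^{\star\star}=O(\beta),\qquad\xi_\tau-\xi_\tau^{\star\star}=L^{\star\star}(\dot\xi-e)+O(\beta)$$
uniformly, which proves (6). ∎

*Proof of Lemma 5.* Let $u$ be the direction of $b-a$, and let $P(x)=f_v(x,u)$. By homogeneity, $T[a,b]=\int_{[a,b]}P\cdot dx$. By (17) and (1), the difference $T(\pi)-\int_\pi P\cdot dx$ lies between $cD(\pi)$ and $CD(\pi)$.

Let $\varkappa$ bound $|\operatorname{curl}P|$ on the convex hull of $\pi$. By Stokes' theorem, the two line integrals of $P$ differ by at most $\varkappa$ times the area swept by a homotopy from $\pi$ to $[a,b]$ within that hull. For a triangle this gives (7).

In general, move each point of $\pi$ straight to its nearest point on $[a,b]$. By (2), the swept area is at most $|\pi|^{3/2}D(\pi)^{1/2}$. Young's inequality gives
$$cD(\pi)-C\varkappa^2|\pi|^3\le T(\pi)-T[a,b]\le CD(\pi)+C\varkappa^2|\pi|^3.$$
Applying this to $\pi$ and $\pi'$, with $\varkappa\le C$, proves (a).

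For (b), use the same argument with $\hat f$. The curl of $\hat f_v(\cdot,u)$ is Lipschitz continuous in $(x,u)$. It vanishes at $y=0$, $u=e_1$ by the Euler–Lagrange equation. So $\varkappa\le C\beta$. ∎

### A.3 Bounds on the Waypoint Distribution

*Proof of Lemma 6.* Map $Q$ affinely onto the unit square. A rectangle of area at least $t/n$ becomes a parallelogram of area $A\ge t/\nu$, whose heights are at least $A/\sqrt2$. Shrink it by the factor $1/2$ about its center, and round three of the new corners to a grid of mesh $1/(100\nu)$. The resulting triangle lies in the original parallelogram and has area at least $A/16$.

There are at most $C\nu^6$ grid triangles. The number of waypoints in each relevant one is Poisson distributed with mean at least $t/16$. It is at most three with probability at most $Ce^{-t/32}$. This proves the first claim. Taking a fixed $Q\supset\Omega$ and $t=\Lambda^2/10$ shows that w.h.p. $\eta$ is dense, even after deleting three points.

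Finally, let $\alpha\ge3/8$. Every $N(x)$ lies in the twofold dilation of $N(x')$ for some $x'$ in a fixed set of $n^C$ points. Each such dilation contains at most $C\Lambda^5$ waypoints on average. It contains more than $\Lambda^6$ with probability at most $e^{-\Lambda^6}$. A union bound completes the proof. ∎
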